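# A SHORT PROOF THAT THE MINIMUM WEIGHT SPANNING STAR FOREST PROBLEM IS NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agra, Cardoso, Cerdeira, Miranda and Rocha proved that it is NP-complete to decide whether a family of sets has a spanning star forest with $p$ stars and weight at most $L$. This is the Optimal Diversity Management Problem with unit option costs and unit demands. We give a shorter proof, by a reduction from vertex cover, which needs no weight estimates and no case analysis. It also shows that the problem stays NP-complete when every set omits at most two elements of the ground set.

**keywords:** p-median; star covering; vertex cover

## 1. Introduction

This note concerns the complexity of the *Optimal Diversity Management Problem* (ODMP). The problem goes back to Briant [3] and to Briant and Naddef [4], and large instances are treated in [2]. Agra et al. [1] credit the first NP-hardness proof to [3]. They strengthen that result to unit costs and unit demands [1, Theorem 3.2], by a reduction from covering with 3-element sets. Theirs is the only proof of the stronger statement that we have found. We have not been able to consult [3], and rely on the account of it in [1].

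The note makes two contributions:

i) We reprove the theorem of [1] in full. The argument in [1] computes the weight of the forest built from a cover, and then bounds the weight of competing forests in two separate cases. Here a single count of arcs replaces these three calculations.

ii) The same proof gives NP-completeness on a restricted class of instances: the ground set belongs to the family, and every member omits at most two elements. In the terminology of [1], the inclusion digraph is then connected and all its arcs have weight 1 or 2.

Several ingredients are borrowed. From [1] we keep the three-level shape of the instance, with the ground set on top, the covering objects in the middle and the objects to be covered at the bottom. Taking the number of non-centers as the threshold is the classical way to reduce domination to the $p$-median problem, as in Kariv and Hakimi [7]. Trading a chosen edge for one of its ends is familiar from the textbook reduction of vertex cover to dominating set. Vertex cover was also used by Frein, Lévêque and Sebő [5, Theorem 5] for a different diversity problem, in which products are assembled as disjoint unions. Our step is to represent vertices and edges by their *complements*. This gives the three levels consecutive cardinalities, so that the classical threshold applies.

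Section 2 recalls the problem. Section 3 gives the model and the proof, and Section 4 explains where the simplification comes from.

## 2. Problem description

A product may be equipped with options from a set $N=\{1,\ldots,n\}$, and a *configuration* is a subset of $N$. Customers request the configurations in a family $\mathcal F$, but only $p$ of these can be manufactured. Each request must be served by a manufactured configuration containing it, and the aim is to spend as little as possible on options that nobody ordered. With unit costs and unit demands, serving $Y$ by $X\supseteq Y$ wastes $|X|-|Y|$.

## 3. Mathematical model and complexity

We use the model of [1]. Let $\mathcal F\subseteq 2^N$ be given by the list of its members. A *star* is a subfamily with one member, its *center*, that contains all the others. A single set is a star. If $X$ is the center and $Y$ is another member of the star, then $(X,Y)$ is an *arc* of *weight* $|X|-|Y|$. A *spanning star forest with $p$ stars*, or *$p$-SSF*, is a partition of $\mathcal F$ into $p$ stars. Its *weight* is the total weight of its arcs.

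The following easy fact is not used in the proof of the theorem. It explains why the reduction needs three levels.

**Proposition 3.1.** *If $\mathcal F$ contains no chain $X\supsetneq Y\supsetneq Z$, then a minimum weight $p$-SSF, when one exists, can be found in polynomial time.*

*Proof.* The $m$ maximal members must be centers, so a $p$-SSF requires $m\le p\le|\mathcal F|$. Any other member $Y$ contains no further member, and is strictly contained only in maximal ones. It therefore either forms a star alone, at no cost, or joins a maximal member, at best at cost $d(Y)=\min\{|X|-|Y| : Y\subsetneq X\in\mathcal F\}$. It is optimal to leave alone $p-m$ such members with the largest values of $d$. □

The only result we quote is the NP-completeness of *vertex cover* (Karp [8]; see also [6, problem GT1]). Given a simple graph $H=(N,E)$ and an integer $k$ with $1\le k\le |N|$, this problem asks whether some set of at most $k$ vertices meets every edge. Edges are regarded as 2-element subsets of $N$.

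**Theorem 3.2.** *Given $\mathcal F\subseteq 2^N$ and integers $p$ and $L$, it is NP-complete to decide whether $\mathcal F$ has a $p$-SSF of weight at most $L$. This remains true when $N\in\mathcal F$, every member of $\mathcal F$ has at least $n-2$ elements, and $L=|\mathcal F|-p$.*

*Proof.* A partition and its weight can be checked in polynomial time, so the problem is in NP. From a vertex cover instance $H=(N,E)$, $k$, construct in polynomial time
$$\mathcal F=\{N\}\cup\{N\setminus\{v\}: v\in N\}\cup\{N\setminus e: e\in E\},\qquad p=k+1,\qquad L=|\mathcal F|-p.$$
A $p$-SSF has one arc for each non-center. So it has exactly $L$ arcs, each of weight at least 1, and *its weight is at most $L$ if and only if all its arcs have weight 1.*

Suppose $H$ has a vertex cover $C$ with at most $k$ vertices. Enlarge $C$ so that $|C|=k$, and take as centers $N$ and the sets $N\setminus\{v\}$ with $v\in C$. Attach each remaining set $N\setminus\{u\}$ to $N$, and attach each $N\setminus e$ to a center $N\setminus\{v\}$ with $v\in e\cap C$. This is a $p$-SSF whose arcs all have weight 1.

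Conversely, take a $p$-SSF whose arcs all have weight 1. The set $N$ is necessarily a center. For each of the other $k$ centers $X$, choose a vertex $v_X\in N\setminus X$. Given an edge $e$, let $X$ be the center of the star containing $N\setminus e$. Then $|X|\le|N\setminus e|+1=n-1$, so $X\ne N$, and
$$v_X\in N\setminus X\subseteq e.$$
Thus the chosen vertices, at most $k$ in number, meet every edge. □

For example, let $H$ be the path with edges $12,23,34$, and let $k=2$. Omitting braces and commas within sets,
$$\mathcal F=\{1234,\ \ 234,\ 134,\ 124,\ 123,\ \ 34,\ 14,\ 12\},\qquad p=3,\qquad L=5.$$
The cover $\{2,3\}$ gives the stars $\{\mathbf{1234},234,123\}$, $\{\mathbf{134},34,14\}$ and $\{\mathbf{124},12\}$, with centers in bold and total weight 5.

## 4. Conclusions

In [1] the levels have cardinalities $n$, $3$ and $1$. Arcs between consecutive levels then have different weights, which must be balanced against the threshold $2n+(|\mathcal C|-k)(n-3)$, where $\mathcal C$ is the given family of triples and $k$ is the size of the cover sought. Centers on the bottom level have to be excluded by a further estimate.

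With cardinalities $n$, $n-1$ and $n-2$, the threshold is simply the number of arcs. Centers on the bottom level need no separate treatment, since every center other than $N$ supplies a vertex by the same rule.

By Proposition 3.1, the restriction in Theorem 3.2 cannot be tightened to sets omitting at most one element, unless P = NP.
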